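# An Elementary Consistency Proof for Thompson Sampling-Based Change Detection in Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the two consistency theorems of Guo et al. (2024) for partially observable change detection. The proof first shows that the mean of the spike-slab variational posterior nearly minimizes a convex penalized loss. One convexity inequality then yields consistency and the rate, with or without a change, and a telescoping sum controls the background estimates stored by the online algorithm. The exact posterior is never analyzed, and no Bernstein–von Mises theorem is used. The original statements carry no hypotheses and are false if read literally. We therefore prove corrected statements under explicit conditions and give counterexamples to the literal ones.

**Keywords:** sequential change detection • partially observable data • variational Bayes • Thompson sampling • exponential family • convexity

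## 1. Introduction

In partially observable sequential change detection (POSCD), a system has $p$ variables, of which only $m$ can be read at each time. Guo et al. (2024) treat exponential-family data by splitting the natural parameter into a random background and a sparse anomaly. They estimate the anomaly by variational Bayes (VB), discounting old data at rate $\lambda$, and choose the next variables by Thompson sampling. Their Theorems 1 and 2 assert that the estimates are consistent as the time $n\to\infty$, $\lambda\to0$, and $m\to\infty$. They also give the limits of the scores used to rank the variables.

A proof faces three difficulties. First, the data are discounted and adaptively sampled. Second, convergence of a spike-slab law to a point mass at zero does not force its slab mean to converge, because the slab weight could vanish. Third, the algorithm never revises a background estimate, so early errors enter all later objectives.

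We handle all three directly from the optimization problem, using Taylor's formula, convexity, and moment bounds. The argument covers Gaussian, Poisson, and binomial data and any nonanticipating sampling rule. It needs no compact parameter space.

The printed theorems cannot be proved as they stand. They need a rank condition, their rate needs a relation between $n$, $m$, and $\lambda$, and their monotonicity claim needs a sign condition. With these corrections and standard regularity, we prove every conclusion for the variational objective as displayed in the source, along any joint limit. For the online algorithm, we prove every conclusion in two regimes, one of which assumes that the two dictionaries are well separated. We do not obtain an unrestricted result for the online algorithm, and we show that none holds for general sampling rules.

Section 2 reviews related work, and Section 3 sets out the model. Section 4 states the theorems, Section 5 gives the counterexamples, and Section 6 concludes. Appendix A contains the entire proof.

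## 2. Literature Review

### 2.1. Change Detection Under Sampling Constraints

Liu et al. (2015) allocated sensors according to local detection statistics, and Zhang and Mei (2020) randomized the allocation in the manner of Thompson sampling. Guo et al. (2020) combined Thompson sampling with spike-slab VB for Gaussian data, assuming orthogonal normal and abnormal bases. Guo et al. (2024) extended that method to exponential families. Their main text rests the consistency of VB on Wang and Blei (2019). Their detailed verification is in an online appendix that was not available to us, so our comparison of proofs is with the routes described next.

### 2.2. Consistency of Variational Bayes

Wang and Blei (2019) start from consistent tests and local asymptotic normality, apply a Bernstein–von Mises theorem, and pass to the variational approximation. Ray et al. (2020) treat spike-slab logistic regression by transferring bounds from the exact posterior. Nguyen et al. (2026) give a very short transfer principle, which takes consistency of the exact posterior as an input. Their application to generalized linear models uses independent, identically distributed data and a global Hessian bound that excludes the Poisson family. These results do not address the three difficulties above. Our simplification is to omit the exact posterior altogether.

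### 2.3. Convexity Methods

The individual tools are known. Convexity arguments for estimators are developed by Hjort and Pollard (1993), and Lee and Xie (2026) use a related argument in change detection. Comparison with a concentrated trial distribution is standard in VB (Alquier and Ridgway 2020). The Gaussian stationarity equations appear in Opper and Archambeau (2009). Our condition on $b'''$ is the self-concordance of Bach (2010). The telescoping step is a discounted form of the "be the leader" lemma (Kalai and Vempala 2005). Everything we use from these sources is proved below.

## 3. POSCD Framework

Throughout, $|\cdot|$ is the Euclidean norm. The letter $C$ denotes positive constants that do not depend on $n,m,p,\lambda$, or the data.

### 3.1. Composite Decomposition

Let $A_i$ and $B_i$ be the $i$th rows of the abnormal bases $\mathbf B_a\in\mathbb R^{p\times k_a}$ and the normal bases $\mathbf B_b\in\mathbb R^{p\times k_b}$, and put $x_i=(A_i,B_i)'$. At time $t$, a set $Z(t)$ of $m$ variables is chosen from the past, possibly at random. A fresh background $\theta_t\sim N(\theta_0,\Sigma_0)$ is then drawn. The observations are conditionally independent with densities

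$$
\exp\Big(\frac{X_{it}\eta_{it}-b(\eta_{it})}{a_i}+c(X_{it},\phi_i)\Big),\qquad \eta_{it}=B_i\theta_t+A_i\xi\,\mathbb 1\{t>\tau\},
$$

where $a_i=a(\phi_i)$. We encode the absence of a change as $\xi=0$, $\tau=0$. For candidate values $u$ of the anomaly coefficient $\theta_a$ and $\vartheta$ of the background, the loss is

$$
\ell_t(u,\vartheta)=\sum_{i\in Z(t)}\frac{b(A_iu+B_i\vartheta)-X_{it}(A_iu+B_i\vartheta)}{a_i}.
$$

With $D(y,x)=b(y)-b(x)-b'(x)(y-x)$, the corresponding Kullback–Leibler divergence is

$$
K_t(u,\vartheta)=\sum_{i\in Z(t)}\frac{D(A_iu+B_i\vartheta,\;A_i\xi+B_i\theta_t)}{a_i}\ge0 .
$$

We use this definition also for $t\le\tau$.

### 3.2. Variational Inference

For $0<\lambda<1$, put $\lambda_{nt}=(1-\lambda)^{n-t}$, $W=\sum_{t\le n}\lambda_{nt}$, and $N=mW$. Then $W\ge1$ and

$$\tfrac12\min(n,1/\lambda)\le W\le\min(n,1/\lambda).$$

The variational family consists of the product laws $q$ with factors $q_j=\alpha_jN(\mu_j,s_j^2)+(1-\alpha_j)N(0,vs_j^2)$. Up to a constant, the negative of the evidence lower bound in Guo et al. (2024, Equation (9)) is

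$$
F_n(q)=\mathbb E_q\sum_{t\le n}\lambda_{nt}\ell_t(u,\vartheta_t)+\mathrm{KL}(q),\tag{1}
$$

where

$$
\mathrm{KL}(q)=\sum_j\Big[\frac{\alpha_j\mu_j^2+s_j^2}{2\sigma_j^2}+\ln\frac{\sigma_j}{s_j}-\frac12+\alpha_j\ln\frac{\alpha_j}{w_j}+(1-\alpha_j)\ln\frac{1-\alpha_j}{1-w_j}\Big]\ge0 .
$$

The variational posterior at time $n$ minimizes (1). We write $\bar u=\bar u_n=\alpha\circ\mu$ for its mean. The background estimate is

$$
\tilde\theta_n=\arg\min_\vartheta\{\ell_n(\bar u_n,\vartheta)+\pi(\vartheta)\},\qquad \pi(\vartheta)=\tfrac12(\vartheta-\theta_0)'\Sigma_0^{-1}(\vartheta-\theta_0).\tag{2}
$$

The source displays (1) with $\vartheta_t=\theta_t$, whereas its Algorithm 1 uses $\vartheta_t=\tilde\theta_t$. We treat both. In the second case, earlier estimates stay frozen, and the converged output at time $n$ is a pair that solves the two minimization problems simultaneously. Our results apply to any measurable choice of such solutions. We do not study whether the gradient iterations reach one.

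### 3.3. Sampling Scores

Put $\beta_i=B_i\theta_0$. Thompson sampling draws $u^\star$ from the variational posterior and $X_i^\star$ with natural parameter $\beta_i+A_iu^\star$. It then selects the $m$ largest scores

$$
\Lambda_i=\frac{X_i^\star A_i\bar u-b(\beta_i+A_i\bar u)+b(\beta_i)}{a_i}.\tag{3}
$$

We write $\mathbb E^\star$ for the expectation over these draws, given the data.

## 4. Theoretical Properties

### 4.1. Assumptions

**Assumption 1** (Regularity)**.** The quantities $k_a,k_b,\xi,\tau,\theta_0$, $\Sigma_0\succ0$, $\sigma_j>0$, $w_j\in(0,1)$, and $v\in(0,1]$ are fixed. The numbers $|x_i|$, $a_i$, and $1/a_i$ are at most $C$. The function $b$ is finite on $\mathbb R$, with $b''>0$ and $|b'''|\le Cb''$.

**Assumption 2** (Rank)**.** With probability tending to one, $\sum_{i\in Z(t)}x_ix_i'\succeq(m/C)I$ for all $t\le n$.

The Gaussian, Poisson, and binomial families satisfy the condition on $b$. Finiteness on $\mathbb R$ is already needed for (1) to be defined. We consider the limit $n\to\infty$, $\lambda\to0$, $m\to\infty$ in three regimes.

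**Regime I** (Displayed objective)**.** Here $\vartheta_t=\theta_t$. The change point and the relative speeds of the three limits are arbitrary.

**Regime II** (Algorithm 1, iterated limit)**.** Here $\vartheta_t=\tilde\theta_t$ and $\tau=0$, so a change is either absent or present from the start. The limit $m\to\infty$ is taken first.

**Regime III** (Algorithm 1, joint limit)**.** Here $\vartheta_t=\tilde\theta_t$, and the change point is arbitrary. For some fixed $\rho<2$, with probability tending to one,

$$
K_t(u,\theta_t)+K_t(\xi,\vartheta)\le\rho K_t(u,\vartheta)\qquad\text{for all }u,\vartheta\text{ and }t\le n.\tag{4}
$$

For non-Gaussian data, we also require $n\le m^C$.

For Gaussian data, (4) says that the sampled normal and abnormal subspaces, with weights $1/a_i$, meet at an angle of at least some fixed value above $60^\circ$. For any family, it holds with $\rho=1$ when no observed variable loads on both dictionaries. For non-Gaussian data with overlapping dictionaries, it is restrictive.

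### 4.2. Consistency and Limiting Scores

Both theorems hold under Assumptions 1 and 2 in each of the three regimes. All limits are in probability.

**Theorem 1.** *Suppose there is no change. Then $\tilde\theta_n-\theta_n\to0$. For every $j$, the law $q_j$ converges weakly to $\delta_0$, and $\mu_j\to0$ and $s_j\to0$. For every $i$, $\Lambda_i\to0$. Moreover, $\Lambda_i=O_P(n^{-1/2})$ in Regime I if $\lambda n=O(m)$, always in Regime II, and in Regime III if $n\ln n=O(m)$.*

Thus all scores vanish with a common rate bound. Example 2 shows that the condition $\lambda n=O(m)$ cannot be weakened.

**Theorem 2.** *Suppose there is a change $\xi$ with support $\mathcal A$. Then $\tilde\theta_n-\theta_n\to0$. For every $j$, the law $q_j$ converges weakly to $\delta_{\xi_j}$, and $\mu_j\to\xi_j$ and $s_j\to0$. For $l\in\mathcal A$, $\alpha_l\to1$. For every $i$,*

$$
\mathbb E^\star\Lambda_i-g_i(A_i\xi)\to0,\qquad g_i(y)=\frac{y\,b'(\beta_i+y)-b(\beta_i+y)+b(\beta_i)}{a_i}.
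$$

*With signs held fixed, $g_i(A_i\xi)$ is strictly increasing in $|\xi_l|$ and in $|A_{il}|$ wherever $(A_{il}\xi_l)(A_i\xi)>0$. It is strictly decreasing in them wherever this product is negative.*

Thus a larger change raises the limiting score of an affected variable when one basis is active, or when all active bases move that variable in the same direction. The factor $b'$ in $g_i$ appears as $b$ in the source, which we read as a misprint.

Appendix A proves the two theorems together.

## 5. Counterexamples

All four examples use Gaussian data with $a_i=1$ and $b(y)=y^2/2$.

**Example 1** (Rank)**.** Let $\mathbf B_b=(1,0,\dots,0)'$, $\mathbf B_a=(0,1,\dots,1)'$, and $\theta_t\sim N(0,1)$. Only $X_{1n}$ carries information on $\theta_n$. Given the data, $\theta_n$ is Gaussian with variance at least $1/2$. No estimator of $\theta_n$ is consistent, in any order of limits, although the bases are orthogonal.

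**Example 2** (Rate)**.** Take no change, no background, $k_a=1$, and $A_i=1$. Then

$$\mu_1=\frac{\sum_t\lambda_{nt}\sum_{i\in Z(t)}X_{it}}{N+\sigma_1^{-2}}$$

is centered Gaussian with variance of order $1/N$, because $W/2\le\sum_t\lambda_{nt}^2\le W$. Lemma 1(a) below gives $\alpha_1\ge1/C$. Hence $\Lambda_i=\bar u(X_i^\star-\bar u/2)$ has exact order $N^{-1/2}\ge\sqrt{\lambda/m}$ in probability. If $\lambda n/m\to\infty$, then $\sqrt n|\Lambda_i|\to\infty$.

**Example 3** (Monotonicity)**.** For $A_i=(1,1)$ and $\xi=(\xi_1,-1)'$, the limiting score is $(\xi_1-1)^2/2$. It decreases on $0<\xi_1<1$.

**Example 4** (Feedback)**.** There is a deterministic sampling schedule that satisfies Assumptions 1 and 2, with $\tau=1$, under which Algorithm 1 is inconsistent. Appendix B gives the construction. A theorem for general sampling rules therefore cannot simply omit (4).

## 6. Conclusion

Once their statements are corrected, the consistency theorems of Guo et al. (2024) follow from convexity and three properties of the variational minimizer. One question remains open: whether Thompson sampling itself avoids the instability of Example 4, so that (4) could be dropped for that rule. We also do not claim that the condition on $b'''$ or the polynomial bound in Regime III is necessary.

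## Appendix A. Proof of Theorems 1 and 2

We write $X\lesssim Y$ for $X\le O_P(1)\,Y$. The symbol $\varepsilon$ denotes a standard Gaussian variable or vector.

Assumption 1 gives $b''(y)\le e^{C|y-x|}b''(x)$. Since $D(y,x)=\int_x^y(y-r)b''(r)\,dr$, it also gives

$$
|b'(y)-b'(x)-b''(x)(y-x)|\le CD(y,x),\qquad b''(y)\le C\{b''(x)+D(y,x)\}.\tag{5}
$$

The first bound is Taylor's formula for $b'$. The second is immediate if $|y-x|\le1$. Otherwise, keep only the part of the integral within distance one of $y$.

### A.1. The Variational Minimizer

Define the convex function $h$ and a bound $M$ on its curvature by

$$
h(u)=\sum_{t\le n}\lambda_{nt}\ell_t(u,\vartheta_t)+\sum_j\frac{u_j^2}{2\sigma_j^2},\qquad M(u)=2+\operatorname{tr}\nabla^2h(u).
$$

**Lemma 1.** *For any data and any $\vartheta_t$, a minimizer $q$ of (1) satisfies the following, with $M=M(\bar u)$:*

*(a) $s_j\le\sigma_j$ and $\alpha_j\ge1/C$;*

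*(b) $\mathbb E_qh-h(\bar u)+|\nabla h(\bar u)|/\sqrt M\le C\ln M$;*

*(c) $\bar u'\nabla h(\bar u)\le k_a+C|\bar u|\ln M$.*

**Proof.** (a) Let $f(x)$ be the first term of (1) with $u_j$ held at $x$, and drop the index $j$. The function $f$ is convex, and $f''(y)\le e^{C|y-x|}f''(x)$. The entropy has infinite slope at the endpoints, so $0<\alpha<1$. Stationarity in $s$, after Gaussian integration by parts, reads

$$
s^{-2}=\sigma^{-2}+\alpha\,\mathbb Ef''(\mu+s\varepsilon)+(1-\alpha)v\,\mathbb Ef''(\sqrt v\,s\varepsilon).
$$

Hence $s\le\sigma$. If $\alpha\le1/2$, it also follows that $s^2f''(0)\le C$, and so $\mathbb Ef(s\varepsilon)-f(0)\le C$. Stationarity in $\alpha$ then gives

$$
\ln\frac{\alpha(1-w)}{(1-\alpha)w}=\mathbb Ef(\sqrt v\,s\varepsilon)-\Big[\mathbb Ef(\mu+s\varepsilon)+\frac{\mu^2}{2\sigma^2}\Big]\ge f(0)-\mathbb Ef(s\varepsilon)\ge-C.
$$

Here we used Jensen's inequality and the fact that $\mu$ minimizes the bracket.

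(b) Fix $u$, let $\delta=M(u)^{-1/2}$, and let $\nu$ be a unit vector with $\nu'\nabla h(u)=|\nabla h(u)|$. The law $N(u-\delta\nu,\delta^2I)$ belongs to the variational family, with all $\alpha_j=1$. Its objective is at most $\mathbb Eh(u+\delta(\varepsilon-\nu))+k_a\ln(1/\delta)+C$. Since $\|\nabla^2h(u+z)\|\le M(u)e^{C|z|}$, Taylor's formula gives

$$
\min F_n\le h(u)-|\nabla h(u)|/\sqrt{M(u)}+C\ln M(u).\tag{6}
$$

On the other hand, $s_j\le\sigma_j$ and $v\le1$ give $F_n(q)\ge\mathbb E_qh-k_a/2$. Take $u=\bar u$.

(c) Stationarity under the scaling $(\mu,s)\mapsto(c\mu,cs)$ at $c=1$ gives $\mathbb E_q[u'\nabla h(u)]\le k_a$, because $\mathbb E_qu_j^2\le\alpha_j\mu_j^2+s_j^2$. Monotonicity of $\nabla h$ gives $\mathbb E_q[(u-\bar u)'\nabla h(u)]\ge0$. Therefore $\bar u'\mathbb E_q\nabla h\le k_a$. Finally, the first bound in (5) and part (b) give

$$
|\mathbb E_q\nabla h-\nabla h(\bar u)|\le C\{\mathbb E_qh-h(\bar u)\}\le C\ln M.\qquad\square
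$$

### A.2. The Convexity Inequality

Put $z=(u-\xi,\vartheta-\theta_t)$. Then

$$
\ell_t(u,\vartheta)=\ell_t(\xi,\theta_t)+K_t(u,\vartheta)-\zeta_t'z,\qquad \zeta_t=\sum_{i\in Z(t)}x_i\frac{X_{it}-b'(A_i\xi+B_i\theta_t)}{a_i}.\tag{7}
$$

*Curvature.* Let $\psi(r)=\min(r,r^2)$, so that $r\le1+\psi(r)$. Let $\Gamma_t=Ce^{C|\theta_t|}$ with $C$ large. Taylor's formula gives

$$
K_t\le m\Gamma_t|z|^2\quad(|z|\le1),\qquad K_t\ge m\psi(|z|)/\Gamma_t\quad(\text{all }z).\tag{8}
$$

The lower bound holds on the event of Assumption 2, and it extends from $|z|\le1$ to all $z$ by convexity.

All moments of $\Gamma_t$ are finite. Markov's inequality gives $\sum_t\lambda_{nt}\Gamma_t\lesssim W$, and the Cauchy–Schwarz inequality then gives $W\lesssim\sum_t\lambda_{nt}/\Gamma_t$. By (8) and the second bound in (5), uniformly in $u$,

$$
N\psi(|u-\xi|)\lesssim\sum_t\lambda_{nt}K_t(u,\vartheta_t),\qquad M(u)\lesssim N+\sum_t\lambda_{nt}K_t(u,\vartheta_t).\tag{9}
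$$

*Noise.* For $t>\tau$, condition on the past, $Z(t)$, and $\theta_t$. Then $\zeta_t$ is centered, and $\mathbb E\exp(\zeta_t'z)=\exp K_t(u,\vartheta)$. Taking $z$ of length $(m\Gamma_t)^{-1/2}$ along each signed coordinate axis and using (8) shows that every moment of $\zeta_t/\sqrt{m\Gamma_t}$ is bounded. For $t\le\tau$, the mean of $\zeta_t$ is shifted by $O_P(m)$, so $|\zeta_t|\lesssim m$. Martingale differences are orthogonal, and hence

$$
S:=\Big|\sum_t\lambda_{nt}\zeta_t\Big|\lesssim\sqrt N+\tau m .
$$

The error inherited from earlier background estimates is $Q=\sum_{t<n}\lambda_{nt}K_t(\xi,\vartheta_t)$.

**Lemma 2.** *Let $m\to\infty$, with $n$ and $\lambda$ fixed or varying so that $\tau/W\to0$. If $Q=o_P(N)$, then $\bar u\to\xi$, $\mathbb E_q\psi(|u-\xi|)\to0$, and $\tilde\theta_n-\theta_n\to0$. If, in addition, there is no change, then $N|\bar u|^2\lesssim1+Q$.*

**Proof.** Put $\Delta=\bar u-\xi$, $d=\vartheta_n-\theta_n$, and

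$$R=\sum_{t\le n}\lambda_{nt}K_t(\bar u,\vartheta_t)+\sum_j\frac{\bar u_j^2}{2\sigma_j^2}.$$

By (8) and (9),

$$
N\psi(|\Delta|)+m\psi(|d|)+|\bar u|^2\lesssim R,\qquad M\lesssim N+R.\tag{10}
$$

The function $h(u)+\pi(\vartheta_n)$ is jointly convex in $(u,\vartheta_n)$. Either $d=0$, or its gradient in $\vartheta_n$ vanishes at $(\bar u,\vartheta_n)$ by (2). Its value there therefore exceeds its value at $(\xi,\theta_n)$ by at most $\Delta'\nabla h(\bar u)$. Expanding by (7) and applying Lemma 1(b) and (c), we obtain

$$
R\le Q+S|\Delta|+|\zeta_n||d|+\pi(\theta_n)+C+C\big(|\bar u|+|\xi|\sqrt M\big)\ln M.\tag{11}
$$

We have $S=o_P(N)$ and $|\zeta_n|\lesssim\sqrt m$. By (10), $|\Delta|\lesssim1+R/N$ and $|d|\lesssim1+R/m$, and the last term of (11) is $\lesssim\sqrt{N+R}\,\ln(N+R)$. Every term on the right is thus $o_P(1)(N+R)$. Hence $R=o_P(N)$, $\Delta\to0$, and $M\lesssim N$.

The linear terms in (7) cancel in $\mathbb E_qh-h(\bar u)$. So (9) and Lemma 1(b) give

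$$
N\,\mathbb E_q\psi(|u-\xi|)\lesssim R+\mathbb E_qh-h(\bar u)=o_P(N).
$$

Next, put $r=|\tilde\theta_n-\theta_n|$. By (2) and (7),

$$K_n(\bar u,\tilde\theta_n)\le K_n(\bar u,\theta_n)+|\zeta_n|r+\pi(\theta_n).$$

With (8), this gives $\psi(r)\le o_P(1)(1+r)$, so $r\to0$.

If there is no change, then $\xi=0$ and $S+\ln M\lesssim\sqrt N$. Because $\Delta,d\to0$, (10) gives $\sqrt N|\bar u|+\sqrt m|d|\lesssim\sqrt R$. Now (11) becomes $R\lesssim1+Q+\sqrt R$, and therefore $N|\bar u|^2\lesssim R\lesssim1+Q$. $\square$

### A.3. The Stored Background Estimates

**Lemma 3.** *In each regime, $Q=o_P(N)$. In Regime I, $Q=0$. In Regime III, $Q\lesssim W+\tau m+\ln N$.*

**Proof.** Regime I is immediate.

For Regime II, fix $n$ and let $m\to\infty$, with $\lambda$ varying arbitrarily. If $\tilde\theta_t-\theta_t\to0$ for all $t<n$, then $Q=o_P(m)$ by (8), and Lemma 2 gives $\tilde\theta_n-\theta_n\to0$. Induction from $n=1$ proves the claim.

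For Regime III, set $F_0=\mathrm{KL}$ and note that

$$F_t(q)=(1-\lambda)F_{t-1}(q)+\mathbb E_q\ell_t(u,\tilde\theta_t)+\lambda\,\mathrm{KL}(q).$$

Evaluating at the minimizer and using Jensen's inequality gives $\min F_t\ge(1-\lambda)\min F_{t-1}+\ell_t(\bar u_t,\tilde\theta_t)$. Telescoping and applying (6) at $\xi$, we get

$$
\sum_t\lambda_{nt}\{\ell_t(\bar u_t,\tilde\theta_t)-\ell_t(\xi,\tilde\theta_t)\}\le C\ln M(\xi).
$$

By (2), we also have $\ell_t(\bar u_t,\tilde\theta_t)-\ell_t(\bar u_t,\theta_t)\le\pi(\theta_t)$. Add these inequalities, with weights $\lambda_{nt}$, to the last display, and use (7) and (4). With $\gamma=1-\rho/2>0$ and $z_t=(\bar u_t-\xi,\tilde\theta_t-\theta_t)$, the result is

$$
\sum_t\lambda_{nt}\{2\gamma K_t(\bar u_t,\tilde\theta_t)-|\zeta_t||z_t|\}\lesssim W+\ln M(\xi).\tag{12}
$$

Up to time $\tau$, the run has no change. The preceding induction gives $|z_t|\lesssim1$ there, so $|\zeta_t||z_t|\lesssim m$ for $t\le\tau$.

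For $t>\tau$, whenever $\Gamma_t|\zeta_t|\le\gamma m$, the lower bound in (8) gives

$$
|\zeta_t||z_t|\le\gamma K_t(\bar u_t,\tilde\theta_t)+\Gamma_t|\zeta_t|^2/(\gamma m).\tag{13}
$$

The last term has bounded expectation. By Markov's inequality, the proviso fails for some $\tau<t\le n$ with probability at most $C_knm^{-k/2}$, for every $k$. This tends to zero for large $k$ when $n\le m^C$. For Gaussian data, $K_t\ge m|z|^2/\Gamma_t$ for all $z$, so (13) needs no proviso.

Put $\bar R=\sum_t\lambda_{nt}K_t(\bar u_t,\tilde\theta_t)$. By (4) and (9), $Q\le2\bar R$ and $M(\xi)\lesssim N+\bar R$. Thus (12) and (13) give $\bar R\lesssim W+\tau m+\ln N+\bar R/N$, and the last term can be absorbed on the left. The resulting bound is $o(N)$ because $m,W\to\infty$. $\square$

### A.4. Completion of the Proof

Lemmas 2 and 3 give $\tilde\theta_n-\theta_n\to0$ and $\mathbb E_q\psi(|u-\xi|)\to0$. Hence $q_j$ converges weakly to $\delta_{\xi_j}$.

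The slab puts mass at least $\alpha_j\mathbb P(\varepsilon>1)$ at distance at least $|\mu_j-\xi_j|+s_j$ from $\xi_j$. The spike puts mass at least $(1-\alpha_j)/2$ at distance at least $|\xi_j|$. By Lemma 1(a),

$$
\psi(|\mu_j-\xi_j|+s_j)+(1-\alpha_j)\psi(|\xi_j|)\le C\,\mathbb E_q\psi(|u-\xi|)\to0.
$$

This proves all assertions about $\mu_j$, $s_j$, and $\alpha_l$.

Suppose there is no change. Then $X_i^\star=O_P(1)$, so (3) and Lemma 2 give $|\Lambda_i|\lesssim|\bar u|\lesssim\sqrt{(1+Q)/N}$. By Lemma 3, this bound is $O_P(N^{-1/2})$ in Regime I, $o_P(1)$ for every fixed $n$ in Regime II, and $O_P(\sqrt{\ln m/m})$ in Regime III. The rates in Theorem 1 follow.

Suppose there is a change. The function $b'$ grows at most exponentially. The parameter limits and dominated convergence in each Gaussian component therefore give

$$\mathbb E^\star X_i^\star=\mathbb E_qb'(\beta_i+A_iu)=b'(\beta_i+A_i\xi)+o_P(1).$$

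Substitution in (3) yields the limit $g_i(A_i\xi)$. Finally, $g_i'(y)=y\,b''(\beta_i+y)/a_i$. The derivative of $g_i(A_i\xi)$ with respect to $\ln|\xi_l|$, or to $\ln|A_{il}|$, is thus

$$(A_{il}\xi_l)(A_i\xi)\,b''(\beta_i+A_i\xi)/a_i,$$

which has the sign asserted in Theorem 2. $\square$

## Appendix B. Construction for Example 4

This appendix is not used in the proof of the theorems. Take $k_a=k_b=2$, $\tau=1$, $\xi=(3,-1)'$, and

$$
U=\begin{pmatrix}1&0\\0&9\end{pmatrix},\qquad V=\begin{pmatrix}3&2\\2&3\end{pmatrix},\qquad Y=-(UV+VU).
$$

The matrix $Y$ is symmetric and invertible, and $\xi'Y\xi=12$. For small $\kappa>0$, form two sets of $m$ variables with Gram matrices

$$
m\begin{pmatrix}H&(H-P)^{1/2}\\(H-P)^{1/2}&I\end{pmatrix},\qquad(H,P)=(U^{-1},\kappa V)\ \text{ or }\ (V^{-1},\kappa U).
$$

Each matrix is positive definite and is realized by repeating four fixed rows $m/4$ times. Assumptions 1 and 2 therefore hold. Observe either set at time 1. Then alternate the sets on the time blocks $(T^j,T^{j+1}]$, $j\ge0$, where $T$ is a large integer. Let $(H_t,P_t)$ be the pair used at time $t$, and put $G_n=\sum_{t\le n}H_t$.

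Fix $n$, and let $m\to\infty$ and $\lambda\to0$. Since $M=O(m)$, Lemma 1(b) gives $\nabla h(\bar u_n)/m\to0$. This relation and the stationarity equation for (2) are linear. Eliminate $\tilde\theta_n$ and subtract the relation at time $n-1$. By induction, $\bar u_n-\xi\to\Delta_n$, where

$$
\Delta_1=-\xi,\qquad\Delta_n=(I+G_{n-1}^{-1}P_n)^{-1}\Delta_{n-1}.
$$

For $T^j\le n<T^{j+1}$, we have $G_n^{-1}=H^{-1}/n+O(T^j/n^2)$, where $H$ belongs to block $j$. These matrices sum to $H^{-1}\ln T+O(1)$. If $\kappa\ln T\le1$, two consecutive blocks therefore multiply $\Delta$ by

$$I+\kappa(\ln T)Y+O(\kappa+\kappa^2\ln^2T),$$

with absolute implied constants. They change $\Delta'Y\Delta$ by

$$
2\kappa(\ln T)|Y\Delta|^2+O(\kappa+\kappa^2\ln^2T)|\Delta|^2 .
$$

This is nonnegative once $T$ is chosen large and then $\kappa$ small. Hence $\Delta_n'Y\Delta_n\ge12$ for every $n=T^{2j}$. If $m\to\infty$ and $\lambda\to0$ fast enough with $n$, then $\bar u_n$ does not converge to $\xi$. $\square$

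## References

Alquier P, Ridgway J (2020) Concentration of tempered posteriors and of their variational approximations. *Ann. Statist.* 48(3):1475–1497.

Bach F (2010) Self-concordant analysis for logistic regression. *Electronic J. Statist.* 4:384–414.

Guo J, Yan H, Zhang C (2024) Thompson sampling-based partially observable online change detection for exponential families. *INFORMS J. Data Sci.* 3(2):145–161.

Guo J, Yan H, Zhang C, Hoi S (2020) Partially observable online change detection via smooth-sparse decomposition. Preprint, arXiv:2009.10645.

Hjort NL, Pollard D (1993) Asymptotics for minimisers of convex processes. Preprint, reissued as arXiv:1107.3806.

Kalai A, Vempala S (2005) Efficient algorithms for online decision problems. *J. Comput. System Sci.* 71(3):291–307.

Lee J, Xie Y (2026) Quickest change-point detection in generalized linear models with variational estimation. Preprint, arXiv:2610.16616.

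Liu K, Mei Y, Shi J (2015) An adaptive sampling strategy for online high-dimensional process monitoring. *Technometrics* 57(3):305–319.

Nguyen HD, Westerhout J, Guilmeau T, Arbel J (2026) Consistency of variational approximations under bounded Kullback–Leibler divergence. Preprint, arXiv:2606.13230.

Opper M, Archambeau C (2009) The variational Gaussian approximation revisited. *Neural Comput.* 21(3):786–792.

Ray K, Szabó B, Clara G (2020) Spike and slab variational Bayes for high dimensional logistic regression. *Adv. Neural Inform. Processing Systems* 33.

Wang Y, Blei DM (2019) Frequentist consistency of variational Bayes. *J. Amer. Statist. Assoc.* 114(527):1147–1161.

Zhang W, Mei Y (2020) Bandit change-point detection for real-time monitoring high-dimensional data under sampling control. Preprint, arXiv:2009.11891.
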